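# Identity Tests for High Dimensional Data with a Known Entry Law: Detection Limits and the Price of an Unknown Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a departure from $\Sigma=I_p$ can be detected from $n$ observations $X_k=\Sigma^{1/2}Y_k+\mu$, where the entries of $Y_k$ are i.i.d. with a known law having a finite fourth moment. When $p/n\to y\in(0,\infty)$, the corrected likelihood ratio test and the Ledoit–Wolf test need a Frobenius distance of constant order. We prove that this order is optimal if and only if the entries have a density with finite second-order Fisher information $\int f''^2/f$. For Gamma-type densities, which behave like $x^{a-1}$ at the endpoint of their support, we find the exact minimax rate in the distance $\|\Sigma^{1/2}-I_p\|_F$ for all $p\ge2$ and all large $n$. This is done for every $a>0$ when $\mu$ is unknown, and for every $a>2$ when it is known. For $2<a<4$ and $p/n\to y$, not knowing $\mu$ costs a power of $n$, although the Fisher information for location and scale is finite.

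## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. random vectors in $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma$, and consider the problem
$$H_0:\ \Sigma=I_p\quad\text{vs.}\quad H_1:\ \Sigma\ne I_p. \tag{1}$$
For $p/n\to y\in(0,\infty)$, two standard procedures are the LW test of Ledoit and Wolf (2002) and, if $y<1$, the corrected likelihood ratio test (CLRT) of Bai et al. (2009). Wang, Yang, Miao and Cao (2012) extended both to non-Gaussian entries and an unknown mean. In their limit theorems, each of these two features changes only the centering. Their simulations use Gaussian, Gamma, uniform and two-point entries. The Gamma law has shape 4, as in Chen, Zhang and Zhong (2010).

The optimality of such tests is well understood for Gaussian data. Cai and Ma (2013) showed that the minimax order of $\|\Sigma-I_p\|_F^2$ is $p/n$ when $p/n$ is bounded, and Kim and Ramdas (2020) attained this order by sample splitting. Recently, Hansen, Ploberger and Tong (2026) proved that a corrected Frobenius statistic attains the weighted power envelope against dense Gaussian alternatives. For non-Gaussian noise, the closest results concern rank-one spiked matrices. Perry et al. (2018) lowered the detection threshold by transforming the entries. Chung, Lee and Lee (2022) found the limit of the likelihood ratio for smooth positive densities, and $\int f''^2/f$ appears in its variance. In those results the entry law changes constants.

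These works leave open whether non-Gaussian entries or an unknown mean can change the *order* of the detectable distance in (1). We show that both can. First, among all entry laws with four moments, we characterize those for which the constant order is optimal. None of the three non-Gaussian examples of Wang et al. (2012) is among them. Second, for Gamma-type laws we prove matching upper and lower bounds. Shape 4 turns out to be exactly critical, and for shapes between 2 and 4 the unknown mean changes the exponent of the rate. This is an incidental parameter effect in the sense of Neyman and Scott (1948). Our tests use the entry law. Our lower bounds apply to all tests, including those that use only its fourth moment.

Section 2 gives the model, the statistics and the theorems. Section 3 works out examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Main Results

We use the model of Wang et al. (2012),
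$$X_k=AY_k+\mu,\qquad k=1,\dots,n, \tag{2}$$
where $A=\Sigma^{1/2}$ is symmetric and nonnegative definite. The entries of $Y=(Y_{ik})_{p\times n}=(Y_1,\dots,Y_n)$ are independent copies of a variable $\xi$ with a fixed known law $F$. We assume $E\xi=0$, $E\xi^2=1$ and $E\xi^4=3+\Delta<\infty$. Distance from $H_0$ is measured by
$$d=\|A-I\|_F,\qquad\text{which satisfies}\qquad d\le\|\Sigma-I\|_F\le d(2+d). \tag{3}$$

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $r_{\rm u}=r_{\rm u}(n,p)$ be the infimum of those $r$ for which some test has, for every $\mu$, size at most $\alpha$ and power at least $1-\beta$ whenever $d^2\ge r$. Define $r_{\rm k}$ in the same way when $\mu=0$ is known, so that $r_{\rm k}\le r_{\rm u}$. We write $\asymp$ for equality up to factors depending only on $F,\alpha,\beta$, and on $y$ when $p/n\to y$. If $p=O(n)$, all the rates below are bounded, so by (3) they also hold for $\|\Sigma-I\|_F^2$.

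If $F$ has a density $f\in C^1(\mathbb R)$ with $f'$ locally absolutely continuous, put
$$I_2(F)=\int_{f>0}\frac{f''(x)^2}{f(x)}\,dx.$$
Otherwise put $I_2(F)=\infty$. See Bobkov (2024) for this functional.

**Theorem 2.1.** *Let $p/n\to y\in(0,\infty)$. If $I_2(F)<\infty$, then $r_{\rm k}\asymp r_{\rm u}\asymp1$. If $I_2(F)=\infty$, then $r_{\rm u}\to0$.*

To compare with the existing tests, let $S$ be the sample covariance matrix of the $Y_k$, so that $S_n=ASA$ is that of the data. Up to centering, the CLRT and LW statistics are
$$\operatorname{tr}S_n-\log|S_n|\qquad\text{and}\qquad \operatorname{tr}(S_n-I)^2-(\operatorname{tr}S_n)^2/(n-1).$$
Replacing $\Sigma=I$ by $\operatorname{diag}(1+\epsilon_n,1,\dots,1)$ changes both by $O_P(\epsilon_n)$. Their power therefore tends to $\alpha$, however slowly $\epsilon_n\to0$, and neither is rate optimal when $I_2(F)=\infty$.

For general $\Sigma$, the first statistic changes by $\operatorname{tr}((\Sigma-I)S)-\log|\Sigma|$. This has mean at least $d^2$ and variance $O(d^2(2+d)^2/n)$, so a large constant $d$ is detected. Hence, **for $y<1$, the CLRT is rate optimal if and only if $I_2(F)<\infty$.**

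We next determine the possible improvement for a class of laws with an endpoint.

**Condition G($a$).** $F$ is supported on $[-b,\infty)$ and has density
$$f(x)=(x+b)^{a-1}e^{-V(x+b)},\qquad x>-b.$$
Here $a>0$, $V\in C^2[0,\infty)$, the functions $V'$ and $V''$ grow at most polynomially, and $\liminf_{u\to\infty}V'(u)>0$.

**Theorem 2.2 (unknown mean).** *Assume G($a$) with $a>0$. There is $n_0$ such that, for all $n\ge n_0$ and $p\ge2$,*
$$r_{\rm u}\asymp\min\Big\{\frac pn,\ \sqrt{\frac{p}{nK_n}}\Big\},\qquad
K_n=\begin{cases}n,&0<a\le2,\\ n^{(4-a)/2},&2<a<4,\\ \log n,&a=4,\\ 1,&a>4.\end{cases}$$

**Theorem 2.3 (known mean).** *Assume G($a$) with $a>2$. There is $n_0$ such that, for all $n\ge n_0$ and $p\ge2$,*
$$r_{\rm k}\asymp\frac{\sqrt p}{n}+\min\Big\{\frac pn,\ \frac p{M_{np}}\Big\},\qquad
M_N=\begin{cases}N^{2/a},&2<a<4,\\ \sqrt{N\log N},&a=4,\\ \sqrt N,&a>4.\end{cases}$$

The following picture explains these rates. The off-diagonal part of $A$ adds to each coordinate a small noise drawn from the other coordinates. The score for a small additive noise is $f''/f$, as in the heterogeneity test of Chesher (1984). For $a\le4$, most of its information lies near the endpoint. With a known mean, all $np$ entries can be used to examine the endpoint at resolution $(np)^{-1/a}$. With an unknown mean and $a>2$, each coordinate can be located only to within $n^{-1/2}$, and the finer information is lost.

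The upper bounds combine quadratic statistics of a familiar kind with the following entrywise statistic. Let $m=\lfloor n/2\rfloor$. Put $\bar Y=m^{-1}\sum_{k=m+1}^{2m}Y_k$ if $\mu$ is unknown, and $\bar Y=0$ if it is known. For $k\le m$ let $Z_k=Y_k-\bar Y$. The vectors $AZ_k$ are observable. Let $Z$ denote one entry of $Z_k$. Given a function $\psi_0$, set
$$\psi(z)=\psi_0(z)-\kappa_1z-\kappa_2z^2,\qquad \kappa_1=E\psi_0'(Z),\qquad \kappa_2=\frac{EZ\psi_0'(Z)}{2EZ^2},$$
$$T(A)=\frac1m\sum_{k\le m}\sum_{i\le p}\psi\big((AZ_k)_i\big). \tag{4}$$
We reject for large $T(A)$. Under G($a$) we take $\psi_0(z)\propto e^{-\lambda z}$, or an average of such functions when $a=4$. Matias (2002) used Laplace transforms in a related way to estimate a noise variance in deconvolution.

## 3 Examples

### 3.1 Gamma entries

The standardized Gamma law with shape $a$ satisfies G($a$), and it has $\Delta=6/a$. The condition also holds for the standardized chi law with $a$ degrees of freedom and the standardized Weibull law with shape $a\ge2$. Table 1 gives the rates.

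**Table 1.** Minimax order of $\|\Sigma-I\|_F^2$ under G($a$) when $p/n\to y\in(0,\infty)$.

| Shape | Known mean | Unknown mean |
|---|---|---|
| $0<a\le2$ | not determined here | $n^{-1/2}$ |
| $2<a\le8/3$ | $n^{-1/2}$ | $n^{-(4-a)/4}$ |
| $8/3<a<4$ | $n^{-(4-a)/a}$ | $n^{-(4-a)/4}$ |
| $a=4$ | $(\log n)^{-1/2}$ | $(\log n)^{-1/2}$ |
| $a>4$ | $1$ | $1$ |

For the shape 4 used by Chen et al. (2010) and Wang et al. (2012), the detectable squared distance can be reduced by a factor of order $\sqrt{\log n}$, and by no more. For shape 3, it is $n^{-1/3}$ with a known mean and $n^{-1/4}$ with an unknown mean.

### 3.2 Other entries and larger dimensions

The normal law has $I_2=2$, so Theorem 2.1 recovers the Gaussian order. Uniform and two-point laws have no continuous density. For them $r_{\rm u}\to0$ when $p/n\to y$.

If $p/n\to\infty$, Theorem 2.2 gives $r_{\rm u}=O(\sqrt{p/n})=o(p/n)$ under G($a$) for every $a$. Note that $d$ and $\|\Sigma-I\|_F$ need not be comparable in this regime unless $\|\Sigma\|$ is bounded.

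## 4 Conclusions

For a known entry law and $p/n\to y$, the constant separation required by the CLRT and LW tests can be improved in order exactly when $I_2(F)=\infty$. Under G($a$), Theorems 2.2 and 2.3 give the full extent of the improvement. An unknown mean only shifts the null distributions of those two tests, but for $2<a<4$ it changes the minimax rate by a power of $n$.

We have not determined sharp constants, the known-mean rate for $a\le2$, or how much of the improvement survives when $F$ is only partly known.

## 5 Appendix

Throughout, $\gamma=\min(\alpha,\beta)/10$, $\|\cdot\|$ is the spectral norm, and TV is the total variation distance between laws. The positive constants $c,C$ may change from line to line. They never depend on $n,p,\Sigma,\mu$.

### 5.1 Preliminary results

Put
$$H=A-I,\qquad \tau_i^2=\sum_jH_{ij}^2,\qquad\theta_i=\Sigma_{ii}-1,\qquad D=\sum_i\theta_i^2 .$$
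Then $d^2=\sum_i\tau_i^2$. Since $A_{ii}\ge0$,
$$\theta_i=2H_{ii}+\tau_i^2,\qquad \tau_i^2\le2+\theta_i. \tag{5}$$
We often use $E(v'Y_1)^4\le C|v|^4$.

The first lemma uses split-sample versions of quadratic statistics, in the spirit of Chen et al. (2010), Cai and Ma (2013) and Kim and Ramdas (2020).

**Lemma 5.1.** *Fix $c_*>0$. For large enough $C$ and $n$, each of the following sets of alternatives admits a test that does not use $\mu$ and has size at most $\gamma$ and power at least $1-\gamma$:*

*(a) $d^2\ge Cp/n$;*

*(b) $D\ge C\sqrt p/n$ and $D\ge c_*d^2$;*

*(c) $d\le1/c_*$ and $\max_i\tau_i\ge c_*$, provided $p\le n/c_*$.*

*Proof.* The vectors $(X_{2k}-X_{2k-1})/\sqrt2$ are independent copies of $AY^*$, where $Y^*$ has i.i.d. standardized entries with a finite fourth moment. Let $S^{(1)},S^{(2)}$ be the second-moment matrices of two disjoint groups of $\lfloor n/4\rfloor$ of these vectors. For a set $J$ of index pairs, let
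$$U_J=\sum_{(i,j)\in J}(S^{(1)}-I)_{ij}(S^{(2)}-I)_{ij},\qquad u=EU_J=\sum_{(i,j)\in J}(\Sigma-I)_{ij}^2 .$$
If $\Gamma$ is the covariance matrix of $((AY^*)_i(AY^*)_j)_{(i,j)\in J}$, then
$$\operatorname{Var}U_J\le C\big(\|\Gamma\|_F^2/n^2+u\|\Gamma\|/n\big). \tag{6}$$

(a) Let $J$ contain all pairs, so that $u\ge d^2$. Since $\operatorname{Var}(Y^{*\prime}QY^*)\le C\|Q\|_F^2$ for every matrix $Q$, we have $\Gamma\preceq C\,\Sigma\otimes\Sigma$. Hence $\|\Gamma\|_F\le C(p+u)$ and $\|\Gamma\|\le C(1+u)$. Reject when $U_J$ exceeds a large multiple of $p/n$, and apply (6) and Chebyshev's inequality.

(b) Let $J$ be the diagonal, so that $u=D$. By Cauchy–Schwarz and (5),
$$\sum_iE\big((AY^*)_i^2-Y_i^{*2}\big)^2\le C\sum_i\tau_i^2(2+\theta_i)\le C(d^2+D).$$
Thus $\Gamma\preceq CI+\Gamma_1$, where $\Gamma_1\succeq0$ has trace at most $C(d^2+D)$. Both under $H_0$ and under the stated alternatives, $\|\Gamma\|_F\le C(\sqrt p+D)$ and $\|\Gamma\|\le C(1+D)$. Reject when $U_J$ exceeds a large multiple of $\sqrt p/n$, and use (6) again.

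(c) Let $U_i$ correspond to $J=\{i\}\times\{1,\dots,p\}$, and reject when $\max_iU_i>c_*^2/2$. Since $\Sigma-I=(A+I)H$, we have $EU_i\ge\tau_i^2$. For bounded $d$, (6) gives $\operatorname{Var}U_i=O(1/n)$, which proves the claim about power.

Under $H_0$, the term $j=i$ of $U_i$ has second moment $O(n^{-2})$. The other terms have fourth moments $O(n^{-4})$, and they are independent and centered given row $i$ of the data. Their sum therefore has fourth moment $O(p^2/n^4)$. By a union bound, the size is $O(p/n^2+p^3/n^4)=o(1)$. ∎

Write $\rho=f'/f$ on $\{f>0\}$, and $\rho_{ik}=\rho(Y_{ik})$. If $f'$ is locally absolutely continuous, then $f'=f''=0$ almost everywhere on $\{f=0\}$. The fourth moment bound in the next lemma adapts a known integration by parts; see Bobkov (2024).

**Lemma 5.2.** *$I_2(F)<\infty$ if and only if there is $C$ such that $|E\psi''(\xi)|\le C(E\psi(\xi)^2)^{1/2}$ for all $\psi\in C_c^\infty(\mathbb R)$ with $E\psi'(\xi)=E\xi\psi'(\xi)=0$. In that case $E\rho(\xi)^4<\infty$.*

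*Proof.* If $I_2<\infty$, the inequality follows from integration by parts and Cauchy–Schwarz.

Conversely, assume the inequality. The Riesz theorem gives $g\in L^2(F)$ such that $E\psi''-Eg\psi$ vanishes on the common kernel of the two constraints. Hence there is an affine function $\ell$ such that $E\psi''=Eg\psi+E\ell\psi'$ for all $\psi\in C_c^\infty$. Viewing the measure $F$ as a distribution, this reads $(F'+\ell F)'=gF$.

It follows that $F'+\ell F$ is a bounded function. So $F'$ is a locally finite measure, and $F$ has a locally bounded density $f$. The same identity then shows that $f$ is locally Lipschitz and $f'+\ell f$ is absolutely continuous. Thus $f'$ is locally absolutely continuous, and
$$f''=(g-\ell')f-\ell f'. \tag{7}$$

Take $w\in C_c^\infty$ with $0\le w\le1$ and $|w'|\le1$, and let $f_\epsilon=f+\epsilon$. Integration by parts, (7) and Hölder's inequality give
$$\begin{aligned}\mathcal J:=\int\frac{w^4f'^4}{f_\epsilon^3}&=\frac32\int\frac{w^4f'^2f''}{f_\epsilon^2}+2\int\frac{w^3w'f'^3}{f_\epsilon^2}\\
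&\le\frac32\mathcal J^{1/2}\big(E(g-\ell')^2\big)^{1/2}+2\mathcal J^{3/4}\Big(\int(w|\ell|+|w'|)^4f_\epsilon\Big)^{1/4}.\end{aligned}$$
Since $E\xi^4<\infty$, $\limsup_{\epsilon\to0}\mathcal J$ is bounded independently of $w$. Fatou's lemma gives $E\rho^4<\infty$. Then $\ell\rho\in L^2(F)$, and (7) gives $I_2<\infty$. ∎

**A lower bound method.** We use a symmetric Gaussian perturbation of $I$ as a prior; Hansen et al. (2026) use a similar prior for Gaussian data. Here the alternatives need not be absolutely continuous with respect to the null, so we avoid likelihood ratios and compare the prior with a diffusion on invertible matrices.

Let $(\Pi,r)=(I_n,r_{\rm k})$ if the mean is known, and $(\Pi,r)=(I_n-\mathbf 1\mathbf 1'/n,\ r_{\rm u})$ if it is not. Let $\mathcal C$ consist of the functions $\phi(x)=\phi_0(x\Pi)$ with $\phi_0\in C_c^\infty(\mathbb R^{p\times n})$ and $0\le\phi_0\le1$. Define
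$$\mathcal L=\frac1{2(p-1)}\sum_{i\ne j}\sum_{k,l}\big(x_{jk}x_{jl}\,\partial_{ik}\partial_{il}+x_{jk}x_{il}\,\partial_{ik}\partial_{jl}\big).$$
Each $\phi\in\mathcal C$ has bounded derivatives, and it has compact support in any one entry when the others are fixed. Integration by parts in one entry therefore leaves no boundary term.

**Lemma 5.3.** *Let $n,p\ge2$. Suppose that $f$ is locally absolutely continuous and $E(1+\xi^2)\rho(\xi)^2<\infty$. If $B\ge\sqrt{np}$ and $|E\mathcal L\phi(Y)|\le B$ for all $\phi\in\mathcal C$, then $r\ge cp/B$.*

*Proof.* We first show that, for every $p\times p$ matrix $Q$,
$$\mathrm{TV}\big((I+Q)Y,\,Y\big)\le C\sqrt n\,\|Q\|_F. \tag{8}$$
We may assume $\|Q\|_F\le1/2$. Take $\phi\in C_c^\infty$ with values in $[0,1]$. For $0\le s\le1$, put $\phi_s(x)=\phi((I+sQ)x)$ and $Q_s=(I+sQ)^{-1}Q$. Then
$$\frac{d}{ds}E\phi_s(Y)=E\langle\nabla\phi_s(Y),Q_sY\rangle=-E\Big[\phi_s(Y)\sum_{i,j,k}(Q_s)_{ij}\big(\rho_{ik}Y_{jk}+1_{i=j}\big)\Big].$$
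The variables in parentheses are centered and have bounded variances. Two of them are uncorrelated unless they have the same $k$ and the same set $\{i,j\}$. As $\|Q_s\|_F\le2\|Q\|_F$, (8) follows.

Let $W_s$ be a symmetric matrix with zero diagonal, independent of $Y$. Its entries above the diagonal are independent Brownian motions with variance $s/(p-1)$. Let $G_s$ solve the linear Itô equation $dG_s=G_s\,dW_s$ with $G_0=I$. Almost surely $G_s$ is invertible, so $x\mapsto\phi(G_sx)$ belongs to $\mathcal C$ whenever $\phi$ does. Itô's formula gives
$$E\phi(G_tY)-E\phi(Y)=\int_0^tE\big[\mathcal L(\phi\circ G_s)(Y)\big]\,ds .$$
Take $t=\eta/B$ with a small constant $\eta\in(0,1)$. Conditioning on $G_s$ gives
$$\mathrm{TV}(G_tY\Pi,\,Y\Pi)\le\eta. \tag{9}$$

The matrix $G_t$ is not symmetric, so we replace it by $A=I+W_t$. Since $(dW_s)^2=I\,ds$, the Itô isometry gives $E\|G_s-I\|_F^2=p(e^s-1)$. Also $G_t-A=\int_0^t(G_s-I)\,dW_s$, so
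$$E\|G_t-A\|_F^2=p(e^t-1-t)\le pt^2\le\eta^2/n. \tag{10}$$

Let $\Omega=\{\|W_t\|\le1/2,\ \|W_t\|_F^2\ge\eta pt\}$. We have
$$E\operatorname{tr}W_t^4=pt^2(2p-1)/(p-1)\le3\eta^2 .$$
Moreover, $\|W_t\|_F^2/(pt)$ is a chi-square variable divided by its degrees of freedom. Hence $P(\Omega^c)\le C\sqrt\eta$. On $\Omega$, the matrix $A$ is positive definite, $\|A^{-1}\|\le2$, and $d^2\ge\eta^2p/B$.

Apply (8), conditionally on the Brownian path, with $Q=A^{-1}(G_t-A)$. Together with (9) and (10), this shows that
$$\mathrm{TV}(AY\Pi,\,Y\Pi)\le C\sqrt\eta$$
when $A$ is drawn conditionally on $\Omega$. Choose $\eta$ so that this is less than $1-\alpha-\beta$. This proves the lemma for a known mean.

For an unknown mean, suppose that a test $\varphi$ has the required size and power for all $\mu$ and all $d^2\ge\eta^2p/B$. Let $\varphi_R(x)$ be the average of $\varphi(x+\mu\mathbf 1')$ over $\mu\in[-R,R]^p$. Then $E\varphi_R(AY)-E\varphi_R(Y)\ge1-\alpha-\beta$. But $\varphi_R(x)-\varphi_R(x\Pi)\to0$ for each $x$ as $R\to\infty$. By dominated convergence, this contradicts the bound on TV. ∎

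We now compute $E\mathcal L\phi$. Assume in addition that $f'$ is locally absolutely continuous and $f''\in L^1$. Put $s_{ik}=\sum_{j\ne i}Y_{jk}^2$. Integration by parts gives
$$2(p-1)E\mathcal L\phi(Y)=E[\phi(Y)\,\Xi]+E\Big[\phi(Y)\sum_{i,k}s_{ik}\frac{f''}{f}(Y_{ik})\Big], \tag{11}$$
where
$$\Xi=\sum_{i\ne j}\sum_{k\ne l}\big(\rho_{ik}\rho_{il}Y_{jk}Y_{jl}+\rho_{ik}Y_{il}Y_{jk}\rho_{jl}\big)+\sum_{i\ne j}\sum_k(1+Y_{ik}\rho_{ik})(1+Y_{jk}\rho_{jk}).$$
Each summand of $\Xi$ is a product of centered functions of distinct entries. Two such products are orthogonal unless they involve the same set of entries, and each set occurs a bounded number of times. The same argument applies to sums involving $s_{ik}$, once we write $s_{ik}=(p-1)+\sum_{j\ne i}(Y_{jk}^2-1)$. Thus, for every centered $q\in L^2(F)$,
$$E\,\Xi^2\le Cn^2p^2,\qquad E\Big(\sum_{i,k}s_{ik}q(Y_{ik})\Big)^2\le Cnp^3Eq^2, \tag{12}$$
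$$E\Big(\sum_i\sum_{k\ne l}s_{ik}q(Y_{ik})\rho_{il}\Big)^2\le Cn^2p^3Eq^2. \tag{13}$$

**Expansion of the statistic (4).** Put $\zeta_k=HZ_k$. Then
$$T(A)=T(I)+L+R-\frac{\kappa_2}m\sum_k|\zeta_k|^2, \tag{14}$$
where
$$L=\sum_{i,j}H_{ij}N_{ij},\qquad N_{ij}=\frac1m\sum_k\psi'(Z_{ik})Z_{jk},$$
$$R=\frac1m\sum_{i,k}R_{ik},\qquad R_{ik}=\psi_0(Z_{ik}+\zeta_{ik})-\psi_0(Z_{ik})-\psi_0'(Z_{ik})\zeta_{ik}.$$
The last term of (14) has $L^1$ norm at most $2|\kappa_2|d^2$.

The rows of $(Z_{ik})$ are independent, and by construction $E\psi'(Z)=EZ\psi'(Z)=0$. Hence $N_{ij}$ vanishes on integrating out either row $i$ or row $j$. Terms with different sets $\{i,j\}$ are therefore orthogonal. Since $0\le EZ_{jk}Z_{jl}\le1_{k=l}+1/m$, we have $EN_{ij}^2\le2E\psi'(Z)^2/m$ for $i\ne j$. Consequently
$$EL^2\le Cd^2\big(E\psi'(Z)^2/n+\operatorname{Var}N_{11}\big). \tag{15}$$
We also note that $m^{-1}\sum_kZ_{1k}$ and $m^{-1}\sum_kZ_{1k}^2$ have variances $O(1/n)$.

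### 5.2 Proof of Theorem 2.1

Suppose $I_2(F)<\infty$. Lemma 5.2 gives $E(1+\xi^2)\rho^2<\infty$. By (11) and (12) with $q=f''/f$, Lemma 5.3 applies with $B=C(n+\sqrt{np})$. Thus
$$r_{\rm k}\ge c\min\{p/n,\sqrt{p/n}\}\qquad\text{for all }n,p\ge2. \tag{16}$$
Lemma 5.1(a) gives $r_{\rm u}\le Cp/n$, and the first assertion follows.

Now suppose $I_2(F)=\infty$, and fix $r_0>0$. We show that $r_{\rm u}\le r_0$ for large $n$. By Lemma 5.2, for any $\eta>0$ there is $\psi_0\in C_c^\infty$ with
$$E\psi_0'(\xi)=E\xi\psi_0'(\xi)=0,\qquad E\psi_0''(\xi)=1,\qquad E\psi_0(\xi)^2\le\eta^2 .$$
Use this function in (4). Then $\kappa_1,\kappa_2\to0$.

The function $g(s)=E\psi_0(\xi-s)$ has $g'(0)=0$ and a bounded second derivative. Conditioning on $\bar Y$ therefore gives
$$\operatorname{Var}\Big(\frac1m\sum_k\psi_0(Z_{1k})\Big)\le\frac{E\psi_0(Z)^2}m+\operatorname{Var}g(\bar Y_1)\le\frac{\eta^2+o(1)}m .$$
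Hence $\limsup\operatorname{Var}T(I)\le2y\eta^2$. Fix $\eta$, and with it $\psi_0$, so that for large $n$
$$P\big(|T(I)-ET(I)|\ge r_0/8\big)\le\gamma .$$
Reject when $T(A)-ET(I)>r_0/4$.

Let $C_0$ be a large constant and $\tau\in(0,1)$ a small one. Lemma 5.1(a) handles $d>C_0$. Among the remaining alternatives, part (c) handles $\max_i\tau_i>\tau$, and part (b) handles $D>\tau^2$. It remains to consider
$$r_0\le d^2\le C_0^2,\qquad\max_i\tau_i\le\tau,\qquad D\le\tau^2 .$$
The estimates below are uniform over this set. Their constants may depend on $\psi_0$ and $C_0$, but not on $\tau$.

The function $z\psi_0'(z)$ is bounded and Lipschitz, so $\operatorname{Var}N_{11}=O(1/n)$. By (15), $EL^2=O(1/n)$. Taylor's formula, followed by replacing $Z_k$ with $Y_k$, gives
$$E\Big|R_{ik}-\tfrac12\psi_0''(Y_{ik})(HY_k)_i^2\Big|\le C\tau_i^2(\tau+n^{-1/2}).$$
The variables $\psi_0''(Y_{ik})(HY_k)_i^2$ are i.i.d. in $k$, with mean $\tau_i^2+O(H_{ii}^2)$ and variance $O(\tau_i^4)$. By (5), $\sum_iH_{ii}^2\le(D+\tau^2d^2)/2$. Summing over $i$ in (14), we obtain
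$$E\big|T(A)-T(I)-d^2/2\big|\le C\tau+o(1).$$
For small $\tau$ and large $n$, this error is less than $r_0/8$ with probability at least $1-\gamma$. The test then rejects with probability at least $1-2\gamma$. The union of the four rejection regions has size at most $4\gamma\le\alpha$ and power at least $1-\beta$ for all $d^2\ge r_0$. ∎

### 5.3 Proofs of the lower bounds in Theorems 2.2 and 2.3

**The term $\sqrt p/n$.** We use a standard sparse prior, as in Baraud (2002). Choose $s=\lceil\sqrt p\rceil$ coordinates uniformly at random. Shrink each of them by the factor $(1+\delta)^{-1}$ about a point $x_0$, where $\delta=\eta/\sqrt n$. Take $x_0=0$ for a known mean. For an unknown mean take $x_0=-b$, which amounts to a choice of $\mu$. In both cases $d^2\ge c\eta^2\sqrt p/n$.

Put $u=x+b$ and $\tilde u=u+\delta(x-x_0)$. The law of one shrunken entry is absolutely continuous with respect to $F$, with likelihood ratio
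$$(1+\delta)(\tilde u/u)^{a-1}e^{V(u)-V(\tilde u)}1_{\tilde u>0}.$$
The difference $V(u)-V(\tilde u)$ is bounded above, and its absolute value is at most $C\delta(1+u)^C$.

If $x_0=-b$, then $\tilde u/u=1+\delta$, and the ratio is within $C\delta(1+u)^C$ of 1. If $x_0=0$ and $a>2$, it is within $C\delta(u^{-1}+(1+u)^C)$ of 1. In both cases the chi-square divergence is at most $C\delta^2$.

Let $O$ be the overlap of two independent choices of the coordinates. Comparing the hypergeometric law with the binomial law (Hoeffding, 1963, Theorem 4), the second moment of the mixture likelihood ratio is at most
$$Ee^{Cn\delta^2O}\le\Big(1+\frac sp\big(e^{C\eta^2}-1\big)\Big)^s\le\exp\big(4(e^{C\eta^2}-1)\big).$$
This tends to 1 as $\eta\to0$. Hence $r_{\rm u}\ge c\sqrt p/n$ for all $a>0$, and $r_{\rm k}\ge c\sqrt p/n$ for $a>2$. In particular, the lower bound of Theorem 2.2 holds for $a\le2$.

**The remaining terms.** For $a>2$, $f'$ is locally absolutely continuous. With $u=x+b$,
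$$|\rho|\le C(u^{-1}+u^C),\qquad|f''/f|\le C(u^{-2}+u^C).$$
So the regularity assumptions of Lemma 5.3 and (11) hold. For $a>4$ we have $I_2<\infty$, and (16) gives both lower bounds.

Let $2<a\le4$ and $0<h\le1$. Choose a smooth function $\chi$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put
$$f_2(x)=f(x)\chi((x+b)/h),\qquad f_1=f-f_2,\qquad q_1=f_1''/f,\qquad q_2=f_2'/f .$$
Both $q_1$ and $q_2$ are centered. The function $q_1$ vanishes for $u<h$ and is $O(u^{-2}+u^C)$. The functions $q_2$ and $f_2''$ vanish for $u>2h$, and are $O(u^{-1})$ and $O(u^{a-3})$ respectively. Hence
$$Eq_1^2\le Ck(h),\qquad Eq_2^2\le Ch^{a-2},\qquad\int|f_2''|\le Ch^{a-2},$$
where $k(h)=h^{a-4}$ for $a<4$ and $k(h)=\log(e/h)$ for $a=4$. By (11) and (12),
$$|E\mathcal L\phi(Y)|\le C\Big(n+\sqrt{np\,k(h)}+\frac{|\Theta|}p\Big),\qquad \Theta=\sum_{i,k}E\Big[\phi(Y)s_{ik}\frac{f_2''}f(Y_{ik})\Big]. \tag{17}$$

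For a known mean, use $|\Theta|\le Cnp^2h^{a-2}$ and take $h=(np)^{-1/a}$. Lemma 5.3 applies with $B=C(n+M_{np})$, which proves the lower bound of Theorem 2.3.

For an unknown mean, every $\phi\in\mathcal C$ satisfies $\sum_l\partial_{il}\phi=0$. This lets us move one derivative from the entry near the endpoint to the other entries of its row:
$$\begin{aligned}\Theta&=-\sum_{i,k}E\big[s_{ik}q_2(Y_{ik})\,\partial_{ik}\phi\big]=\sum_i\sum_{k\ne l}E\big[s_{ik}q_2(Y_{ik})\,\partial_{il}\phi\big]\\
&=-E\Big[\phi\sum_i\sum_{k\ne l}s_{ik}q_2(Y_{ik})\rho_{il}\Big].\end{aligned}$$
By (13), $|\Theta|/p\le C(n^2ph^{a-2})^{1/2}$. Take $h=n^{-1/2}$ in (17). Lemma 5.3 applies with $B=C(n+\sqrt{npK_n})$, which proves the lower bound of Theorem 2.2. ∎

### 5.4 Proofs of the upper bounds in Theorems 2.2 and 2.3

For a small constant $\eta\le0.1$, call row $i$ *balanced* if
$$\tau_i>0,\qquad|\theta_i|\le\eta\min(\tau_i,1),\qquad A_{ij}\le0.9\ \text{ for all }j\ne i .$$
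The next lemma shows that unbalanced rows are visible on the diagonal of $\Sigma$, while balanced rows push observations toward or past the endpoint.

**Lemma 5.4.** *Assume G($a$). There are $\eta,c_0,c,C>0$, depending only on $F$, with the following properties.*

*(a) The sum of $\tau_i^2$ over unbalanced rows is at most $CD$.*

*(b) Let $\lambda\ge1$ and let row $i$ be balanced. There are events $\mathcal A_i\subset\mathcal B_i$, with $\mathcal A_i$ determined by $Y_1$ and $\mathcal B_i$ determined by $Y_{i1}$, such that*
$$P(\mathcal A_i)\ge cP(\mathcal B_i),\qquad P(\mathcal B_i)\ge c(\lambda^{-1}+\tau_i)^a ,$$
*and on $\mathcal A_i$*
$$(AY_1)_i+3c_0\tau_i\le\min\{Y_{i1},\ \lambda^{-1}-b\}. \tag{18}$$

*Proof.* (a) If $|\theta_i|>\eta\min(\tau_i,1)$, then (5) gives $\tau_i^2\le C\theta_i^2$.

Any other unbalanced row with $\tau_i>0$ has $|\theta_i|\le0.1$ and $A_{ij}>0.9$ for some $j\ne i$. Then $A_{ii}^2\le0.29$, and $A_{ii}A_{jj}\ge A_{ij}^2$ forces $A_{jj}>1$. If $m_j\ge1$ such rows correspond to the index $j$, then $\theta_j\ge0.81m_j$. So there are at most $2D$ such rows, and each has $\tau_i^2\le2.1$.

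(b) First let $\tau_i\le\tau_0$, where $\tau_0$ is a small constant and $\eta\le\tau_0^2/2$. By (5), $|H_{ii}|\le\tau_0\tau_i$. The variable $U=\sum_{j\ne i}H_{ij}Y_{j1}$ is centered, with $EU^2\ge\tau_i^2/2$ and $EU^4\le C\tau_i^4$. Hölder's inequality gives $EU_-=E|U|/2\ge c\tau_i$. By the Paley–Zygmund inequality, $P(U\le-c_1\tau_i)\ge c_1$ for some $c_1=c_1(F)\in(0,1)$.

For $c_0\le c_1/8$, set
$$\mathcal B_i=\{Y_{i1}+b\le\lambda^{-1}+c_0\tau_i\},\qquad\mathcal A_i=\mathcal B_i\cap\{U\le-c_1\tau_i\}.$$
The probability bounds follow from independence and G($a$). Choose $\tau_0$ so that $(b+2)\tau_0\le c_1/2$. On $\mathcal A_i$ we have $|Y_{i1}|\le b+2$, so $(HY_1)_i\le-c_1\tau_i/2\le-4c_0\tau_i$. This gives (18).

For $\tau_i>\tau_0$ we use the following fact. For each $\epsilon>0$ there is $c_2>0$ such that
$$P(v'Y_1\le-b-c_2)\ge c_2 \tag{19}$$
for all unit vectors $v$, of any dimension, with $\max_jv_j\le1-\epsilon$.

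Suppose not, and take a sequence of such vectors violating (19) with $c_2\to0$. Order their coordinates by decreasing absolute value, and pass to a coordinatewise limit $v$. By Lindeberg's theorem, the sums converge in law to $\sum_jv_j\xi_j+\sigma\mathcal N$. Here the $\xi_j$ are i.i.d. with law $F$, $\mathcal N$ is an independent standard normal variable, and $\sigma^2=1-\sum_jv_j^2$. The limit is at least $-b$ almost surely. Since $F$ is centered with support $[-b,\infty)$, this forces $\sigma=0$, all $v_j\ge0$, and $\sum_jv_j\le1$. Then $1=\sum_jv_j^2\le1-\epsilon$, a contradiction.

Now (5) gives $A_{ii}\le1-\tau_0^2/4$. The other entries of row $i$ are at most $0.9$, and its squared norm lies in $[1-\eta,1+\eta]$. For small $\eta$, (19) applies to the normalized row with $\epsilon=\tau_0^2/8$. After a further decrease of $\eta$, the event $\mathcal A_i=\{(AY_1)_i\le-b-c_2/2\}$ has probability at least $c_2$. Let $\mathcal B_i$ be the whole space. Since $\tau_i\le2$ and $Y_{i1}\ge-b$, all the assertions hold if $c_0\le c_2/12$. ∎

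Let $\Lambda$ be a finite subset of $[1,\infty)$, contained in $[1,\sqrt n]$ if the mean is unknown. For $\lambda\in\Lambda$, let $T_\lambda$ be the statistic (4) with
$$\psi_0=\lambda^{-2}e_\lambda,\qquad e_\lambda(z)=e^{-\lambda z}/Ee^{-\lambda Z}.$$
Thus $\psi_0''=e_\lambda$. Let $\bar T$ be the average of $T_\lambda$ over $\Lambda$. Put $\lambda_*=\min\Lambda$ and
$$\sigma_\Lambda^2=\frac pn\Big(\frac1{|\Lambda|^2}\sum_{\lambda,\lambda'\in\Lambda}\frac{\min(\lambda,\lambda')^a}{(\lambda\lambda')^2}+\frac1{\lambda_*^2}\Big),\qquad\omega_\Lambda=\max_{\lambda\in\Lambda}\frac{1+\lambda^{a-2}}n .$$

**Lemma 5.5.** *Assume G($a$). There are $\lambda_0,n_0,C,C'$, depending only on $F$ and $\gamma$, such that the following holds for $n\ge n_0$ and $\lambda_*\ge\lambda_0$. The test that rejects when $\bar T(A)-E\bar T(I)>C\sigma_\Lambda$ has size at most $\gamma$. Its power is at least $1-5\gamma$ whenever $d^2\ge C'(\sigma_\Lambda+\omega_\Lambda)$ and the sum of $\tau_i^2$ over balanced rows is at least $d^2/2$.*

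*Proof.* We bound the terms of (14) in turn.

*Step 1: the null variance.* Write $e_\lambda(Z_{1k})=w_\lambda v_{\lambda k}$, where
$$w_\lambda=e^{\lambda\bar Y_1}/Ee^{\lambda\bar Y_1},\qquad v_{\lambda k}=e^{-\lambda Y_{1k}}/Ee^{-\lambda\xi}.$$
These factors are independent and have mean one. Condition G($a$) gives $Ee^{-\lambda\xi}\asymp e^{\lambda b}\lambda^{-a}$ for $\lambda\ge1$, and likewise
$$Ev_{\lambda k}v_{\lambda'k}\le C\min(\lambda,\lambda')^a,\qquad EY_{1k}^2v_{\lambda k}^2\le C\lambda^a,\qquad E|Y_{1k}|v_{\lambda k}\le C. \tag{20}$$
For a known mean, $w_\lambda=1$. For an unknown mean, $\lambda\le\sqrt n$, and the cumulant generating function of $\xi$ has a bounded second derivative near 0. In both cases
$$Ee^{\lambda\bar Y_1}\asymp1,\qquad Ew_\lambda^4\le C,\qquad Ew_\lambda w_{\lambda'}\le1+C\lambda\lambda'/n,\qquad E\bar Y_1^2w_\lambda^2\le C/n. \tag{21}$$
It follows that $\kappa_1=-1/\lambda$ and $|\kappa_2|\le C/\lambda$. It also follows that
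$$\operatorname{Cov}\Big(\frac1m\sum_ke_\lambda(Z_{1k}),\ \frac1m\sum_ke_{\lambda'}(Z_{1k})\Big)\le\frac Cn\big(\min(\lambda,\lambda')^a+\lambda\lambda'\big).$$
The polynomial part of $\psi$ contributes a variance $O(1/(n\lambda^2))$ per row. Since the rows are independent, $\operatorname{Var}\bar T(I)\le C\sigma_\Lambda^2$. This gives the size.

*Step 2: the linear term.* By (20) and (21), $E\psi'(Z)^2\le C\lambda^{a-2}$. The nonpolynomial part of $N_{11}$ is
$$-\frac{w_\lambda}{\lambda}\cdot\frac1m\sum_kv_{\lambda k}Y_{1k}+\frac{w_\lambda\bar Y_1}{\lambda}\cdot\frac1m\sum_kv_{\lambda k}.$$
The first term has variance at most $C\lambda^{-2}(\lambda^a+\lambda^2)/n$. The second has second moment at most $C\lambda^{a-2}/n$. So (15) gives $EL^2\le Cd^2\omega_\Lambda$ for each $\lambda$, and hence also for the average over $\Lambda$.

*Step 3: the remainder.* Since $\psi_0$ is convex, every $R_{ik}$ is nonnegative, and we may discard terms freely. Call a balanced row *good* if
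$$|(H\bar Y)_i|\le c_0\tau_i\qquad\text{and}\qquad\bar Y_i\ge-C_1/\sqrt n .$$
For large $C_1$ and $n$, Chebyshev's inequality shows that each balanced row fails to be good with probability at most $\gamma/2$. By Markov's inequality, with probability at least $1-\gamma$,
$$\sum_{i\ \rm good}\tau_i^2\ge d^2/4. \tag{22}$$

Let $\mathcal A_{ik}$ be the event of Lemma 5.4(b) for the column $Y_k$. Suppose that row $i$ is good and $\mathcal A_{ik}$ occurs. Put $x=(AZ_k)_i$ and $z=Z_{ik}$. By (18),
$$x+2c_0\tau_i\le\min\{z,\ \lambda^{-1}-b-\bar Y_i\}.$$
The function $e_\lambda$ is decreasing, and $\lambda\bar Y_i\ge-C_1$. Therefore
$$R_{ik}=\int_x^z(s-x)e_\lambda(s)\,ds\ge2c_0^2\tau_i^2\,e_\lambda(\lambda^{-1}-b-\bar Y_i)\ge c\lambda^a\tau_i^2 .$$
Since $P(\mathcal A_i)\ge c\lambda^{-a}$, we obtain $R\ge cR_\lambda^*$, where
$$R_\lambda^*=\frac1m\sum_k\sum_{i\ \rm good}\frac{\tau_i^2\,1_{\mathcal A_{ik}}}{P(\mathcal A_i)} .$$

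Condition on $\bar Y$. The summands in $k$ are then i.i.d., and $R_\lambda^*$ has mean $\sum_{i\ \rm good}\tau_i^2$. For $i\ne j$,
$$P(\mathcal A_i\cap\mathcal A_j)\le P(\mathcal B_i)P(\mathcal B_j)\le CP(\mathcal A_i)P(\mathcal A_j).$$
Since $\tau_i\le2$ for balanced rows, we also have
$$\tau_i^2/P(\mathcal A_i)\le C(\lambda^{-1}+\tau_i)^{2-a}\le C(1+\lambda^{a-2}).$$
Hence the conditional variance of $R_\lambda^*$ is at most $C(d^4/n+d^2\omega_\Lambda)$. The set of good rows does not depend on $\lambda$. So the average of $R_\lambda^*$ over $\Lambda$ has the same conditional mean and satisfies the same variance bound.

*Step 4: the power.* Average (14) over $\Lambda$. Use (22), Chebyshev's inequality for the first three terms, and Markov's inequality for the last. With probability at least $1-5\gamma$,
$$\bar T(A)-E\bar T(I)\ge cd^2-C\Big(\sigma_\Lambda+d\sqrt{\omega_\Lambda}+\frac{d^2}{\sqrt n}+\frac{d^2}{\lambda_*}\Big).$$
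For large $\lambda_0$, $n_0$ and $C'$, the right side exceeds the critical value. ∎

We can now finish the proofs. By Lemma 5.4(a), either the balanced rows carry at least half of $d^2$, or $D\ge cd^2$. Combine the test of Lemma 5.5 with those of Lemma 5.1(a) and (b). For $r=r_{\rm u}$ or $r_{\rm k}$, and any $\Lambda$ allowed in Lemma 5.5, this gives
$$r\le C\min\Big\{\frac pn,\ \frac{\sqrt p}n+\sigma_\Lambda+\omega_\Lambda\Big\}. \tag{23}$$

*The case $a>4$.* Take $\Lambda=\{\lambda_0\}$. The second entry of (23) is $O(\sqrt{p/n})$, as required in both theorems.

*Unknown mean, $a\le4$.* For $a<4$ take $\Lambda=\{\sqrt n\}$. For $a=4$ take the powers of two in $[n^{1/8},n^{1/4}]$. In that case $|\Lambda|\asymp\log n$, and the double sum in $\sigma_\Lambda^2$ is $O(|\Lambda|)$. In both cases
$$\sigma_\Lambda^2\le\frac{Cp}{nK_n},\qquad\omega_\Lambda\le\frac C{K_n},\qquad\frac{\sqrt p}n\le\sqrt{\frac p{nK_n}} .$$
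If $p/n\le1/K_n$, the rate in Theorem 2.2 equals $p/n$, and the first entry of (23) suffices. Otherwise $1/K_n\le\sqrt{p/(nK_n)}$, and the second entry suffices. This proves Theorem 2.2.

*Known mean, $2<a\le4$.* Put $N=np$. For $a<4$ take $\Lambda=\{N^{1/a}\}$. Then both $\sigma_\Lambda$ and $\omega_\Lambda$ are $O(pN^{-2/a})$. For $a=4$ take the powers of two in $[N^{1/16},N^{1/8}]$. Then
$$\sigma_\Lambda\le\frac{Cp}{\sqrt{N\log N}},\qquad\omega_\Lambda\le\frac{2N^{1/4}}n\le\frac{Cp}{\sqrt{N\log N}} .$$
Substituting into (23) proves Theorem 2.3. ∎
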